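\documentclass[10pt]{article}
\usepackage[textheight=23cm,textwidth=15.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\nn}{\mathbf{n}}

\title{Deterministic mean field games of controls with state constraints:\\ how often small data give uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graber and Mayorga constructed mild solutions of first-order mean field games of controls with state constraints when the Lipschitz constant $c_1$ of the costs in the measure is small. We ask whether small data also give uniqueness, without monotonicity, convexity in the state, or a short horizon. We keep their hypotheses and their class of equilibria, and add Lipschitz bounds on the spatial gradients of the costs. Uniqueness can fail for arbitrarily small $c_1$ and every initial distribution, but it fails rarely. If the game is perturbed by a spatially uniform force, taken from the unit ball of a space of sufficiently many Fourier modes, then outside a set of forces of measure $O(c_1)$ the equilibrium is unique and attracts every sequence of best responses geometrically. A one-dimensional example shows that the order $c_1$ is sharp. If the boundary repels the players and the initial density is bounded and supported away from it, then for small $c_1$ no perturbation is needed.
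\end{abstract}

\tableofcontents

\section{Introduction}

A mean field game \cite{LL07,HMC06} describes a continuum of players who respond to their own statistical distribution. In a deterministic game of controls \cite{GV16,CL18}, each player minimizes
\begin{equation}\label{eq:cost}
\int_0^T l(t,x(t),\dot x(t),\nu_t)\,dt+l_T(x(T),\nu_T),
\end{equation}
and in equilibrium $\nu_t$ is the joint law of the positions and velocities at time $t$. We impose the state constraint $x(t)\in\bar\Omega$, where $\Omega\subset\R^d$ is a smooth bounded domain. Following Cannarsa and Capuani \cite{CC18}, an equilibrium is a probability measure $\eta$ on paths such that $\eta\in E(\eta)$, where $E$ is the set-valued best response map.

Graber and Mayorga \cite{GM} proved that $E$ has a fixed point, among measures on a compact class of $C^{1,1}$ paths, when the Lipschitz constant $c_1$ of the data in the measure is small. They compare this small data condition with the contraction condition of \cite{GV16}. In their proof, however, smallness only provides compactness, and the fixed point comes from Kakutani's theorem. For uniqueness they assume strict monotonicity, and they obtain it for the value function only.

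This suggests the question that we study here: \emph{does the small data condition itself make the equilibrium unique, and $E$ a contraction?} The obstacle is that \eqref{eq:cost} is not convex in the path. An arbitrarily small change of $\nu$ can move a minimizer by a distance of order one, so $E$ has no Lipschitz constant that a small $c_1$ could offset.

\paragraph{AI use disclosure} This note, including its proofs, was written by an AI model.

\subsection*{Main results}

We assume the hypotheses of \cite{GM}, and also that $D_xl$ is Lipschitz in $x$ and $c_1$-Lipschitz in $\nu$, and that $Dl_T$ is Lipschitz in $x$ (Section \ref{sec:hyp}). Both costs may depend on the law of the velocities. Equilibria are always taken in the class used in \cite{GM}, and $c_1$ is below their existence threshold.

To measure how often uniqueness holds, we replace $l$ by $l-f_a(t)\cdot x$. Here $f_a$ is a trigonometric polynomial with $n$ modes and coefficients $a\in\R^{nd}$. This force is deterministic, common to all players, and known to them. The main result is Theorem \ref{thm:main}, with Corollary \ref{cor:main}.

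\begin{quote}
\textit{For every sufficiently large $n$ there is a constant $C$, independent of $c_1$ and of the initial distribution $m_0\in\mathscr P(\bar\Omega)$, with the following property. For all $a$ in the unit ball, outside a set of Lebesgue measure at most $Cc_1$, the game has exactly one equilibrium, and hence exactly one mild solution. For these $a$, almost every player has a single optimal path in equilibrium, and every application of $E$ at least halves the distance to the equilibrium.}
\end{quote}

The number of modes needed does not depend on $c_1$ or $m_0$, though the exceptional set does. Two further results describe the role of the boundary.

\begin{itemize}
\item The bound $Cc_1$ has the right order. In a linear-quadratic game on an interval, for every $m_0$ and every small $c_1>0$, there are several mild solutions for a set of $a$ that contains $0$ and has measure at least a constant times $c_1$ (Theorem \ref{thm:example}). The boundary gathers the whole population at one point, and all players then face the same tie.
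\item Suppose that the boundary is repelling, in the sense of \eqref{eq:repel}, and that $m_0$ has a bounded density with compact support in $\Omega$. Then, for small $c_1$ and with no perturbation, $E$ is a single-valued contraction (Theorem \ref{thm:repel}). The value function is allowed to have singularities.
\end{itemize}

The proof of the main result goes as follows. In Section \ref{sec:estimates} we show that an optimal path is controlled by finitely many of its Fourier coefficients. It follows that the oscillation of $E$ near $\eta$ is bounded by a measure $\mu_\eta$ on the space of forces, which is the Laplacian of a convex function of $a$. For fixed $\eta$, the maximal function of $\mu_\eta$ exceeds $1/c_1$ only on a set of measure $O(c_1)$.

The difficulty is that we need this bound at the equilibrium, which depends on $a$ in a discontinuous and multivalued way. Section \ref{sec:unique} deals with this in two steps. First, the maximal inequality remains true when $\eta$ is a Lipschitz function of $a$, even with a Lipschitz constant of order $1/c_1$. Second, we apply it to a \emph{maximal} Lipschitz subset of the graph of all equilibria, and show that this subset contains every equilibrium outside the exceptional set. Section \ref{sec:boundary} proves the two results on the boundary.

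\subsection*{Contrast with previous works}

Uniqueness is usually derived from monotonicity: see \cite{LL07,GMe}, \cite{JM} for games of controls, and \cite{CC18,GM} for state constraints. Uniqueness under a smallness condition goes back to \cite{HMC06}, where a Lipschitz dependence of the optimal feedback on the measure is assumed. Bardi and Fischer \cite{BF19} prove it for classical solutions of second-order systems. Here the coupling has no sign and need not have a potential, and there is no diffusion to regularize the best response. There is also no common noise, unlike in \cite{Del19}.

The closest work that we know is that of Bressan and Nguyen \cite{BN}. For first-order games without state constraints, coupled through finitely many moments, they prove that the best response is single-valued for Baire-generic data. They also exhibit open sets of games with one solution and open sets with several. Thus uniqueness is not a generic property, and the natural substitute is a bound on the measure of the set where it fails. We have not found such a bound in the literature, with or without constraints, nor a contraction theorem for first-order games like Theorem \ref{thm:repel}.

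Several tools are borrowed. Perturbing a Lagrangian to make minimizers unique is a classical idea; see Ma\~n\'e \cite{Man96}. Lemma \ref{lem:modes} is a statement about determining modes in the spirit of \cite{FP67}. Its proof is a stability argument for state-constrained problems (compare \cite{DH98,BH08}), for which we claim no novelty. Lemma \ref{lem:convex} appears, with other constants, in Carlier, Delalande and M\'erigot \cite[proof of Theorem 2.1]{CDM}. Maximal functions are combined with Lipschitz extension in the truncation method of \cite{AF84}. The main new steps are Proposition \ref{prop:weak} and its use in Theorem \ref{thm:main}.

\section{Preliminaries}

\subsection{Notation and hypotheses}\label{sec:hyp}

Let $\Omega\subset\R^d$ be a bounded domain of class $C^3$, and let $X\supset\bar\Omega$ be a bounded open set. The oriented distance $b$ to $\partial\Omega$ is negative in $\Omega$. For some $\rho_0>0$ it has bounded continuous second derivatives on $\{|b|<\rho_0\}$, and $|Db|=1$ there. We use two standard facts about such domains. A function whose gradient is bounded by $1$ on $\bar\Omega$ is $C$-Lipschitz there, and
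\begin{equation}\label{eq:ext}
Db(x)\cdot(x'-x)\le C|x'-x|^2\qquad\text{for } x\in\partial\Omega,\ x'\in\bar\Omega .
\end{equation}

Put $M=\bar\Omega\times\R^d$. The set $\mathscr P(M)$ of probability measures with finite first moment carries the $1$-Wasserstein distance $\dd_M$. The costs $l:[0,T]\times X\times\R^d\times\mathscr P(M)\to\R$ and $l_T:X\times\mathscr P(M)\to\R$ are continuous and satisfy the following hypotheses throughout.
\begin{enumerate}[(H1)]
\item $D_xl$ and $D_vl$ are continuous, and $|l|+|D_xl|+|D_vl|\le n_1$ at $v=0$.
\item $D_vl$ is $C^1$ in $(t,x,v)$, with $c^{-1}I\le D^2_{vv}l\le cI$ and $|D^2_{xv}l|\le k_1(1+|v|)$, where $c>1$.
\item $l$ and $D_vl$ are Lipschitz in $t$, with constants $\kappa_1(1+|v|^2)$ and $\kappa_1(1+|v|)$.
\item $l_T$ is $C^1$ in $x$, and $|l_T|+|Dl_T|\le n_1$.
\item $l$, $D_vl$, $l_T$ and $Dl_T$ are Lipschitz in $\nu$ with constant $c_1>0$.
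\item $D_xl$ is Lipschitz in $\nu$ with constant $c_1$. Moreover, $D_xl$ and $Dl_T$ are Lipschitz in $x\in\bar\Omega$, with constants $k_1(1+|v|^2)$ and $k_1$.
\end{enumerate}
Hypotheses (H1)--(H5) are those of \cite{GM}, and (H6) is additional. A constant is \emph{structural} if it depends only on $d,T,\Omega,X,c,n_1,k_1,\kappa_1$. The letter $C$ and the symbol $O(\cdot)$ refer to structural constants. From the end of the proof of Lemma \ref{lem:modes} through Section \ref{sec:unique}, they may also depend on the number $n$ of modes. They never depend on $c_1$ or $m_0$. We write $B_r(a)$ for an open ball, $B_r=B_r(0)$, and $|S|$ for the Lebesgue measure of a set $S$.

\subsubsection*{Forces}
For $n\ge1$, $N=nd$ and $a=(a^1,\dots,a^n)\in\R^N$, set
\[
\omega_k=\frac{(k-\frac12)\pi}{T},\qquad \psi_k(t)=2^{-k}\sin\omega_kt,\qquad f_a=\sum_{k=1}^n\psi_ka^k,\qquad y(x)=\Big(\int_0^T\psi_k(t)x(t)\,dt\Big)_{k\le n}.
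\]
Then $\int_0^Tf_a\cdot x\,dt=a\cdot y(x)$. Also $|f_a|\le|a|$ and $|\dot f_a|\le C|a|$, uniformly in $n$. Hence the Lagrangians $l-f_a(t)\cdot x$ with $|a|\le6$ satisfy (H1)--(H6) with the same $c_1$ and with common structural constants. We apply \cite{GM} with these constants, and denote by $K_1,K_2,\bar c$ the structural constants given by \cite[Corollary 3.5]{GM}.

\subsubsection*{Paths and equilibria}
Let $\Gamma$ be the set of $C^{1,1}$ paths $x:[0,T]\to\bar\Omega$ with $|\dot x|\le K_1$ and $|\ddot x|\le K_2$. It is compact for the norm $\|x\|=\|x\|_\infty+\|\dot x\|_\infty$. Given $m_0\in\mathscr P(\bar\Omega)$, let $\PP$ be the set of $\eta\in\mathscr P(\Gamma)$ under which $x(0)$ has law $m_0$. This set is convex, and it is compact for the $1$-Wasserstein distance $\dd$. The law $\nu^\eta_t$ of $(x(t),\dot x(t))$ under $\eta$ satisfies
\[
\dd_M(\nu_t^\eta,\nu_t^{\eta'})\le\dd(\eta,\eta'),\qquad \dd_M(\nu^\eta_t,\nu^\eta_s)\le(K_1+K_2)|t-s|.
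\]

Let $J[x;\eta]$ be the cost \eqref{eq:cost} with $\nu=\nu^\eta$. A path is \emph{$(a,\eta)$-optimal} if it minimizes $J[\,\cdot\,;\eta]-a\cdot y(\cdot)$ among all absolutely continuous paths in $\bar\Omega$ with the same initial point. Let $E^a(\eta)$ be the set of measures in $\PP$ that are concentrated on $(a,\eta)$-optimal paths.

An \emph{equilibrium for $a$} is a measure $\eta\in\PP$ with $\eta\in E^a(\eta)$. A \emph{mild solution} is the pair $(V,\sigma)$ formed by the value function and the flow of position marginals of an equilibrium \cite[Definition 4.9]{GM}. Uniqueness of the equilibrium therefore implies uniqueness of the mild solution.

\subsection{Constrained minimizers and existence}

The next theorem collects \cite[Proposition 3.2, Corollary 3.5, Lemmas 4.2, 4.7 and 4.8]{GM}. The necessary conditions in it originate in \cite{CCC18}.

\begin{thm}[\cite{GM}]\label{thm:GM}
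Let $c_1\le\bar c$, $|a|\le6$ and $\eta\in\mathscr P(\Gamma)$.
\begin{enumerate}[(i)]
\item An $(a,\eta)$-optimal path starts from each point of $\bar\Omega$, and all such paths lie in $\Gamma$.
\item Along such a path, $p(t)=D_vl(t,x(t),\dot x(t),\nu^\eta_t)$ is Lipschitz and
\[
\dot p=D_xl(t,x,\dot x,\nu_t^\eta)-f_a+\lambda\,Db(x)\quad\text{a.e.},\qquad p(T)=-Dl_T(x(T),\nu_T^\eta)-\beta\,Db(x(T)).
\]
Here $\lambda(t),\beta\in[0,C]$, with $\lambda(t)=0$ if $x(t)\in\Omega$ and $\beta=0$ if $x(T)\in\Omega$.
\item The map $E^a$ has nonempty values on $\PP$, and there is an equilibrium for $a$.
\end{enumerate}
\end{thm}

\begin{center}\textit{From now on we assume $c_1\le\bar c$.}\end{center}

\section{Estimates on the best response}\label{sec:estimates}

\subsection{Finitely many modes control a minimizer}

In this subsection $x_i$ is $(a_i,\eta_i)$-optimal for $i=1,2$, with $|a_i|\le6$ and $x_1(0)=x_2(0)$. We write
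\[
y_i=y(x_i),\qquad \delta=c_1\dd(\eta_1,\eta_2),\qquad \alpha=|a_1-a_2|+\delta,\qquad z=x_1-x_2,\qquad q=p_1-p_2 .
\]
The velocities are bounded by $K_1$, so the hypotheses and Theorem \ref{thm:GM} give
\begin{equation}\label{eq:diff}
\begin{aligned}
q&=A(t)\dot z+O(|z|+\alpha),\\
\dot q&=\lambda_1Db(x_1)-\lambda_2Db(x_2)+O(|z|+|\dot z|+\alpha),\\
q(T)&=\beta_2Db(x_2(T))-\beta_1Db(x_1(T))+O(|z(T)|+\alpha).
\end{aligned}
\end{equation}
The matrix $A(t)$ is an average of $D^2_{vv}l$, so it is symmetric and $c^{-1}I\le A(t)\le cI$.

\begin{lemma}\label{lem:modes}
There is a structural integer $n_0$ such that, for $n\ge n_0$,
\[
\|x_1-x_2\|\le C_n\big(|y_1-y_2|+|a_1-a_2|+\delta\big),
\]
where $C_n$ depends only on $n$ and on structural constants.
\end{lemma}

\begin{proof}
\textit{Step 1 (energy estimate).} Since $z(0)=0$, we have $\int_0^Tq\cdot\dot z=q(T)\cdot z(T)-\int_0^T\dot q\cdot z$. Insert \eqref{eq:diff}. By \eqref{eq:ext}, each term on the right that contains a multiplier is at most $C\|z\|_\infty^2$. Thus
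\[
c^{-1}\|\dot z\|_{L^2}^2\le C(\|z\|_\infty+\alpha)(\|\dot z\|_{L^2}+\|z\|_\infty),
\]
and so $\|\dot z\|_{L^2}\le C(\|z\|_\infty+\alpha)$, with $C$ independent of $n$.

\textit{Step 2 (high modes).} The functions $\cos\omega_kt$ form an orthogonal basis of $L^2(0,T)$. Expanding $\dot z$ and integrating, we get $z=\sum_kz_k\sin\omega_kt$ with $\frac T2\sum_k\omega_k^2|z_k|^2=\|\dot z\|_{L^2}^2$. For $k\le n$, the $k$th component of $y_1-y_2$ is $2^{-k-1}Tz_k$. The Cauchy--Schwarz inequality for the remaining terms gives
\[
\|z\|_\infty\le C_n|y_1-y_2|+Cn^{-1/2}\|\dot z\|_{L^2}.
\]
For $n\ge n_0$, with $n_0$ structural, Step 1 now yields $\|\dot z\|_{L^2}\le C_n(|y_1-y_2|+\alpha)$.

\textit{Step 3 (uniform estimate).} Let $\kappa=\|\dot z\|_{L^1}+\alpha$. Then $\|z\|_\infty\le\kappa$ and $\|q\|_{L^1}\le C\kappa$. By \eqref{eq:diff} and Step 2, it suffices to prove $|q(t_0)|\le C\kappa$ for each $t_0\in[0,T]$. We may assume $0<\kappa<\rho_0/4$, the other cases being trivial. Put
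\[
\tau=\min\{T,\rho_0/(8K_1)\},\qquad I=[t_0-\tau,t_0+\tau]\cap[0,T].
\]
If neither path meets $\partial\Omega$ during $I$, then $\|q\|_{W^{1,1}(I)}\le C\kappa$, and we are done.

Otherwise both paths stay within $\rho_0/2$ of $\partial\Omega$ during $I$. There $\nn=Db(x_1)$ is a Lipschitz unit vector, and $\dot q-(\lambda_1-\lambda_2)\nn$ has norm $O(\kappa)$ in $L^1(I)$. It follows that $q-(q\cdot\nn)\nn$ has norm $O(\kappa)$ in $W^{1,1}(I)$, and that $\frac d{dt}(q\cdot\nn)-(\lambda_1-\lambda_2)$ has norm $O(\kappa)$ in $L^1(I)$. Define
\[
\ell(t)=q(t_0)\cdot\nn(t_0)+\int_{t_0}^t(\lambda_1-\lambda_2),\qquad g=b(x_1)-b(x_2).
\]
Then, uniformly on $I$,
\[
q=\ell\,\nn+O(\kappa),\qquad \dot g=\nn\cdot\dot z+O(\kappa)=(\nn\cdot A^{-1}\nn)\,\ell+O(\kappa).
\]
Moreover $\|\ell\|_{L^1(I)}\le C\kappa$, and $\ell(T)=\beta_2-\beta_1+O(\kappa)$ if $T\in I$. So, for a large structural $C_*$, the set $U=\{t\in I:\ell(t)>C_*\kappa\}$ has three properties: $|U|<\tau$; $\dot g>0$ on $U$; and $\beta_2>0$ if $T\in U$.

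Suppose that $t_0\in U$, and let $s_1<s_2$ be the endpoints of its component. Since $|U|<\tau$, either $s_1=0$ or $\ell(s_1)=C_*\kappa$. In the first case $g(s_1)=0$. In the second, $\lambda_1$ is positive at times arbitrarily close to $s_1$, so $x_1(s_1)\in\partial\Omega$ and $g(s_1)\ge0$.

Similarly, either $s_2=T\in U$, or $\ell(s_2)=C_*\kappa$ and $\lambda_2$ is positive at times arbitrarily close to $s_2$. In both cases $x_2(s_2)\in\partial\Omega$, so $g(s_2)\le0$. This contradicts $\dot g>0$ on $(s_1,s_2)$. Hence $\ell(t_0)\le C_*\kappa$. The same argument for $-\ell$ and $-g$ bounds $\ell(t_0)$ from below.
\end{proof}

We fix $n\ge n_0$ until the end of Section \ref{sec:unique}. If $\eta_1=\eta_2$, then $(a_1-a_2)\cdot(y_1-y_2)\ge0$. The next lemma bounds the error in this inequality when the measures differ.

\begin{lemma}\label{lem:mono}
There is a constant $C_0\ge1$ such that, with $\epsilon:=C_0c_1$,
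\[
(a_1-a_2)\cdot(y_1-y_2)\ge-r\big(|y_1-y_2|+|a_1-a_2|+r\big)\qquad\text{whenever } r\ge\epsilon\,\dd(\eta_1,\eta_2).
\]
\end{lemma}

\begin{proof}
Let $G=J[\,\cdot\,;\eta_1]-J[\,\cdot\,;\eta_2]$. By (H5) and (H6), the integrand and the terminal term of $G$ have gradients $O(\delta)$ in $(x,v)$. Therefore
\begin{equation}\label{eq:G}
|G(x_1)-G(x_2)|\le C\delta\,\|x_1-x_2\|,
\end{equation}
with $C$ structural. Adding the optimality inequalities of $x_1$ against $x_2$ and of $x_2$ against $x_1$ gives $(a_1-a_2)\cdot(y_1-y_2)\ge G(x_1)-G(x_2)$. Now apply Lemma \ref{lem:modes}.
\end{proof}

\subsection{A measure that bounds the oscillation of the best response}

Recall that the distributional Laplacian of a convex function is a nonnegative measure.

\begin{lemma}[cf.~\cite{CDM}]\label{lem:convex}
If $\phi$ is convex in a neighbourhood of $\bar B_{3r}(a)\subset\R^k$, then
\[
\operatorname{diam}\partial\phi(\bar B_r(a))\le C_k\,r^{1-k}\,\Delta\phi(B_{3r}(a)),
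\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
After translating and subtracting an affine function, we may assume $a=0$, $\phi(0)=0$ and $\phi\ge0$. Each $\zeta\in\partial\phi(\bar B_r)$ satisfies $r|\zeta|\le\sup_{B_{2r}}\phi$. By Jensen's inequality, this supremum is at most $C_kr^{-k}\int_{B_{3r}}\phi$. Finally $\phi(\xi)\le D\phi(\xi)\cdot\xi$ a.e., and integration by parts gives
\[
\int_{B_{3r}}\phi\le\frac12\int(9r^2-|\xi|^2)_+\,\Delta\phi(d\xi)\le\frac92r^2\Delta\phi(B_{3r}).\qedhere
\]
\end{proof}

For $\eta\in\PP$, $x_0\in\bar\Omega$ and $a\in\R^N$, define
\[
\phi_{\eta,x_0}(a)=\tfrac12|a|^2+\max_{x\in\Gamma,\ x(0)=x_0}\big\{a\cdot y(x)-J[x;\eta]\big\},\qquad \Phi_\eta=\int\phi_{\eta,x_0}\,m_0(dx_0),\qquad\mu_\eta=\Delta\Phi_\eta .
\]
The function $\phi_{\eta,x_0}(a)$ is upper semicontinuous in $x_0$ and convex in $a$, and $\Delta\phi_{\eta,x_0}$ dominates Lebesgue measure. The function $\Phi_\eta(a)$ is continuous in $(a,\eta)$. Since $|D\Phi_\eta(a)|\le|a|+C$, we have
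\begin{equation}\label{eq:mass}
\mu_\eta(B_{10})\le C .
\end{equation}
Let $|a|\le6$. If $x$ is $(a,\eta)$-optimal, then $a+y(x)\in\partial\phi_{\eta,x(0)}(a)$. Consequently,
\begin{equation}\label{eq:subgrad}
a+\int y\,d\hat\eta\in\partial\Phi_\eta(a)\qquad\text{for all }\hat\eta\in E^a(\eta).
\end{equation}

\begin{prop}\label{prop:response}
Let $|a_1|,|a_2|\le4$, $\eta_1,\eta_2\in\PP$ and $0<r\le1$, with $|a_1-a_2|+\epsilon\,\dd(\eta_1,\eta_2)\le r$. If $x_i$ is $(a_i,\eta_i)$-optimal and $x_1(0)=x_2(0)=x_0$, then
\begin{equation}\label{eq:individual}
\|x_1-x_2\|\le Cr^{1-N}\Delta\phi_{\eta_1,x_0}(B_{9r}(a_1)).
\end{equation}
If $\hat\eta_i\in E^{a_i}(\eta_i)$, then
\begin{equation}\label{eq:response}
\dd(\hat\eta_1,\hat\eta_2)\le Cr^{1-N}\mu_{\eta_1}(B_{9r}(a_1)).
\end{equation}
\end{prop}

\begin{proof}
The idea is to trade the change of measure for a change of force. Write $y_2-y_1=|y_2-y_1|e$ with $|e|=1$, and put $a_3=a_2+2re$, so that $|a_3|\le6$. Let $x_3$ be an $(a_3,\eta_1)$-optimal path from $x_0$, and let $y_3=y(x_3)$. Lemma \ref{lem:mono}, applied to $x_3$ and $x_2$, gives $e\cdot(y_2-y_3)\le\frac12|y_3-y_2|+\frac32r$. Hence
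\[
|y_2-y_1|=e\cdot(y_2-y_3)+e\cdot(y_3-y_1)\le\tfrac12|y_2-y_1|+\tfrac32|y_3-y_1|+\tfrac32r .
\]
By Lemma \ref{lem:modes}, it follows that $\|x_1-x_2\|\le C(|y_3-y_1|+r)$.

Now $a_1+y_1$ and $a_3+y_3$ are subgradients of the same function $\phi_{\eta_1,x_0}$ at points of $\bar B_{3r}(a_1)$. Also $r\le Cr^{1-N}\Delta\phi_{\eta_1,x_0}(B_{9r}(a_1))$, because the Laplacian dominates Lebesgue measure. So Lemma \ref{lem:convex} gives \eqref{eq:individual}. To get \eqref{eq:response}, couple $\hat\eta_1$ and $\hat\eta_2$ so that the initial points agree, and integrate.
\end{proof}

\section{Uniqueness outside a small set of forces}\label{sec:unique}

\subsection{A maximal inequality for a varying measure}

In the next proposition the measure changes with the point at which its maximal function is evaluated. We prove that all these maximal functions are dominated by that of a single measure, the divergence of the mean response.

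\begin{prop}\label{prop:weak}
There are constants $\theta>0$ and $C$ with the following property. If $\tilde\eta:\R^N\to\PP$ is Lipschitz with constant $\theta/\epsilon$, then
\[
\mathcal M(a):=\sup_{0<r\le9}r^{-N}\mu_{\tilde\eta(a)}(B_r(a))
\]
satisfies $|\{a\in B_1:\mathcal M(a)>L\}|\le C/L$ for all $L>0$.
\end{prop}

\begin{proof}
The map $\eta\mapsto\mu_\eta$ is continuous in the sense of distributions, so $\mathcal M$ is lower semicontinuous. Let $\theta\le1/18$; we fix its value in Step 2.

\textit{Step 1 (the mean response).} For $|\xi|\le4$, a measure $\hat\eta\in\PP$ belongs to $E^\xi(\tilde\eta(\xi))$ if and only if
\[
\tfrac12|\xi|^2+\int\big(\xi\cdot y(x)-J[x;\tilde\eta(\xi)]\big)\,\hat\eta(dx)=\Phi_{\tilde\eta(\xi)}(\xi).
\]
This condition defines a compact subset of $\bar B_4\times\PP$ with nonempty sections. Hence there is a Borel selection $\hat\eta(\xi)\in E^\xi(\tilde\eta(\xi))$. Define the bounded vector field
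\[
w(\xi)=\xi+\int y\,d\hat\eta(\xi)\quad\text{on }\bar B_4,\qquad w=0\quad\text{elsewhere}.
\]

Fix $a\in B_3$ and $r\in(0,1]$. Write $\eta=\tilde\eta(a)$, $\mu=\mu_\eta$ and $s(\xi)=r+|\xi-a|$. For $\xi\in B_1(a)$ we have $\epsilon\,\dd(\eta,\tilde\eta(\xi))\le\theta s(\xi)\le1$. Apply \eqref{eq:response} with $a_1=a_2=\xi$, $\eta_1=\eta$, $\eta_2=\tilde\eta(\xi)$ and radius $\theta s(\xi)$. Since $y$ is Lipschitz on $\Gamma$, \eqref{eq:subgrad} gives
\begin{equation}\label{eq:freeze}
|w(\xi)-D\Phi_\eta(\xi)|\le C(\theta s(\xi))^{1-N}\mu\big(B_{9\theta s(\xi)}(\xi)\big)\qquad\text{for a.e. }\xi\in B_1(a).
\end{equation}

\textit{Step 2 (testing the divergence).} We use a kernel of Poisson type and its truncation,
\[
P_r(\zeta)=\frac r{(r+|\zeta|)^{N+1}},\qquad k_r=\Big(P_r-\frac r{(1+r)^{N+1}}\Big)_+ .
\]
The function $k_r$ is Lipschitz and supported in $\bar B_1$. It satisfies $P_r-r\le k_r\le P_r$ and
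\begin{equation}\label{eq:kernel}
|Dk_r(\zeta)|\le(N+1)\frac{P_r(\zeta)}{r+|\zeta|}.
\end{equation}
Set
\[
H_r(a)=-\int Dk_r(\xi-a)\cdot w(\xi)\,d\xi,\qquad Q_r(a)=\int_{B_2(a)}P_r(\xi-a)\,\mu(d\xi).
\]
If $w$ is replaced by $D\Phi_\eta$ in $H_r(a)$, the result is $\int k_r(\xi-a)\,\mu(d\xi)$. By \eqref{eq:mass}, this is at least $Q_r(a)-Cr$. By \eqref{eq:freeze} and \eqref{eq:kernel}, the error made in the replacement is at most
\begin{equation}\label{eq:error}
C\theta\int_{B_1(a)}P_r(\xi-a)\,\frac{\mu(B_{9\theta s(\xi)}(\xi))}{(\theta s(\xi))^N}\,d\xi .
\end{equation}

Suppose that $\xi\in B_1(a)$ and $|\xi'-\xi|<9\theta s(\xi)$. Since $9\theta\le\frac12$, we have $\xi'\in B_2(a)$ and $\frac12s(\xi)\le s(\xi')\le\frac32s(\xi)$. In particular $P_r(\xi-a)\le CP_r(\xi'-a)$ and $\xi\in B_{18\theta s(\xi')}(\xi')$. Fubini's theorem therefore bounds \eqref{eq:error} by $C\theta Q_r(a)$, with $C$ independent of $\theta$. We fix $\theta$ so that $C\theta\le\frac12$, and obtain
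\begin{equation}\label{eq:HQ}
H_r(a)\ge\tfrac12Q_r(a)-Cr\qquad\text{for all }a\in B_3,\ 0<r\le1.
\end{equation}

\textit{Step 3 (conclusion).} We have $H_r=k_r*\operatorname{div}w$. As $r\to0$, the kernels $k_r$ converge to a positive multiple of the Dirac mass at $0$. By \eqref{eq:HQ}, $\operatorname{div}w$ is a nonnegative distribution in $B_3$, and hence a measure there. Its restriction $\bar\mu$ to $B_2$ has mass at most $C$, because $|w|\le C$.

Let $\bar\mu^*$ be the Hardy--Littlewood maximal function of $\bar\mu$. The kernels $k_r$ are radially nonincreasing and have uniformly bounded integrals, so $H_r\le C\bar\mu^*$ on $B_1$. On the other hand,
\[
Q_r(a)\ge2^{-N-1}r^{-N}\mu_{\tilde\eta(a)}(B_r(a)).
\]
Using \eqref{eq:HQ} for $r\le1$ and \eqref{eq:mass} for $1\le r\le9$, we find $\mathcal M\le C(1+\bar\mu^*)$ on $B_1$. The weak type $(1,1)$ inequality for $\bar\mu^*$ completes the proof.
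\end{proof}

\subsection{The main theorem}

We need the following form of Whitney's extension theorem. There is $A_N\ge1$, depending only on $N$, such that any $L$-Lipschitz map from a nonempty subset of $\R^N$ into a closed convex subset of a Banach space extends to an $A_NL$-Lipschitz map from $\R^N$ into the same convex set. See \cite{JLS86} or \cite[Chapter VI, \S2]{Ste70}; the extension is built from convex combinations of the given values. This applies to $(\PP,\dd)$, which is a compact convex subset of a Banach space by Kantorovich--Rubinstein duality.

\begin{thm}\label{thm:main}
Assume (H1)--(H6), $c_1\le\bar c$ and $n\ge n_0$, and let $m_0\in\mathscr P(\bar\Omega)$. There is a Borel function $\chi:B_1\to(0,\infty]$ such that
\begin{equation}\label{eq:tail}
|\{\chi>L\}|\le C/L\qquad\text{for all }L>0,
\end{equation}
where $C$ depends only on $n$ and on structural constants, and such that the following hold whenever $c_1\chi(a)<1$.
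\begin{enumerate}[(i)]
\item There is exactly one equilibrium $\eta^a$ for $a$.
\item For all $a'\in B_1$, $\eta\in\PP$ and $\hat\eta\in E^{a'}(\eta)$,
\[
\dd(\hat\eta,\eta^a)\le\chi(a)\big(|a'-a|+c_1\dd(\eta,\eta^a)\big).
\]
\item For $m_0$-a.e.~$x_0$, exactly one $(a,\eta^a)$-optimal path starts from $x_0$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Step 1 (a maximal Lipschitz family of equilibria).} Let $L_0=\theta/(A_N\epsilon)$. Consider the subsets $S$ of $\{(a,\eta)\in B_1\times\PP:\eta\in E^a(\eta)\}$ such that
\[
\dd(\eta,\eta')\le L_0|a-a'|\qquad\text{for all }(a,\eta),(a',\eta')\in S .
\]
By Zorn's lemma there is a maximal such $S$, and it is nonempty by Theorem \ref{thm:GM}. It is the graph of an $L_0$-Lipschitz map. Extend this map to $\tilde\eta:\R^N\to\PP$, with Lipschitz constant $A_NL_0=\theta/\epsilon$. The new values need not be equilibria. Let $\mathcal M$ be the function of Proposition \ref{prop:weak}.

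Fix $a\in B_1$ with $\mathcal M(a)<\infty$, and choose $\eta^\circ\in E^a(\tilde\eta(a))$. There is a constant $C_1$ such that, for all $a'\in B_1$, $\eta\in\PP$ and $\hat\eta\in E^{a'}(\eta)$,
\begin{equation}\label{eq:calm}
\dd(\hat\eta,\eta^\circ)\le C_1\mathcal M(a)\big(|a'-a|+c_1\dd(\eta,\tilde\eta(a))\big).
\end{equation}
Indeed, let $r=|a'-a|+\epsilon\,\dd(\eta,\tilde\eta(a))$. If $0<r\le1$, use \eqref{eq:response} with $(a_1,\eta_1)=(a,\tilde\eta(a))$. If $r=0$, use it with radii tending to zero. If $r>1$, use $\operatorname{diam}\PP\le C$ and $\mathcal M\ge|B_1|$.

We define
\[
\chi=C_1\big(2A_N+1+A_NC_0/\theta\big)\,\mathcal M .
\]
Then \eqref{eq:tail} follows from Proposition \ref{prop:weak}.

\textit{Step 2 (no equilibrium is missed).} Suppose that $c_1\chi(a)<1$, and let $\eta^*$ be any equilibrium for $a$. We claim that $(a,\eta^*)\in S$. If not, the maximality of $S$ provides $(a',\eta')\in S$ with
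\[
R:=\dd(\eta^*,\eta')>L_0|a-a'| .
\]
Since $\eta'=\tilde\eta(a')$, it follows that
\[
|a-a'|\le\frac{A_NC_0}{\theta}\,c_1R,\qquad\dd(\eta',\tilde\eta(a))\le A_NR,\qquad\dd(\eta^*,\tilde\eta(a))\le(A_N+1)R .
\]
Apply \eqref{eq:calm} to $\eta^*\in E^a(\eta^*)$ and to $\eta'\in E^{a'}(\eta')$. We get
\[
R\le\dd(\eta^*,\eta^\circ)+\dd(\eta',\eta^\circ)\le c_1\chi(a)R,
\]
which is impossible because $R>0$. So every equilibrium for $a$ equals $\tilde\eta(a)$. Since an equilibrium exists, this proves (i), with $\eta^a=\tilde\eta(a)$.

\textit{Step 3 (the remaining assertions).} Taking $a'=a$ and $\eta=\hat\eta=\eta^a$ in \eqref{eq:calm} shows that $\eta^\circ=\eta^a$. Hence \eqref{eq:calm} implies (ii).

By \eqref{eq:individual}, for every $r\in(0,1]$ the set of $(a,\eta^a)$-optimal paths from $x_0$ has diameter at most $Cr^{1-N}\Delta\phi_{\eta^a,x_0}(B_{9r}(a))$. The integral of this bound against $m_0$ is at most $C\mathcal M(a)r$. Letting $r\to0$ and using Fatou's lemma, we obtain (iii).
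\end{proof}

\begin{cor}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, let $0<\gamma<1$. For all $a\in B_1$ outside a set of measure at most $Cc_1/\gamma$, the equilibrium and the mild solution are unique. For these $a$, every sequence with $\eta_0\in\PP$ and $\eta_{j+1}\in E^a(\eta_j)$ satisfies
\[
\dd(\eta_j,\eta^a)\le\gamma^j\,\dd(\eta_0,\eta^a).
\]
\end{cor}

\begin{proof}
Remove the set $\{\chi>\gamma/c_1\}$, and apply (i) and (ii) with $a'=a$.
\end{proof}

\section{The role of the boundary}\label{sec:boundary}

\subsection{An attracting boundary: the bound is sharp}

Let $d=1$, $\Omega=(0,1)$, $X=(-1,2)$ and $T=6$. For $0<c_1\le1$, consider
\begin{equation}\label{eq:example}
l=\tfrac12v^2+2x,\qquad l_T(x,\nu)=\tfrac23x-2x^2-\tfrac{c_1}2\,x\big(\bar x(\nu)-\tfrac12\big),
\end{equation}
where $\bar x(\nu)\in[0,1]$ is the mean position under $\nu$. Hypotheses (H1)--(H6) hold, with structural constants that do not depend on $c_1$.

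\begin{thm}\label{thm:example}
For each $n\ge1$ there is $\gamma_n>0$ with the following property. For $0<c_1\le\min\{1,\bar c\}$ there is a set $Z\subset B_1$, with $0\in Z$ and $|Z|\ge\gamma_nc_1$, such that for every $a\in Z$ and every $m_0\in\mathscr P([0,1])$ the game \eqref{eq:example} has one mild solution with $\sigma_T=\delta_0$ and another with $\sigma_T=\delta_1$.
\end{thm}

\begin{proof}
For $a\in B_1$, the perturbed running cost is $\frac12v^2+F_a(t)x$, where $F_a=2-f_a$ takes values in $[1,3]$.

\textit{Step 1 (all players meet).} By Theorem \ref{thm:GM}, an optimal path satisfies $\ddot x\ge1$ a.e.\ on $\{x>0\}$. If it were positive on $[0,3]$, then $x(0)+x(3)-2x(\frac32)\ge\frac94$, which is impossible in $[0,1]$. So it has a zero in $[0,3]$, and likewise in $[3,6]$. By convexity it has no positive excursion between two zeros. Hence $x(3)=0$, whatever $x(0)$ and $\eta$ are. The problem therefore splits into independent problems on $[0,3]$ and $[3,6]$, and the first does not involve $\eta$.

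\textit{Step 2 (the common choice).} Let $W_a(z)$ be the least running cost on $[3,6]$ of a path in $[0,1]$ from $0$ to $z$. Clearly $W_a(0)=0$. For a constant $F\in[1,3]$ we have $\frac12\dot x^2+Fx\ge\sqrt{2Fx}\,\dot x$, with equality along $x=\frac F2(t-6+\sqrt{2/F})_+^2$. The least cost of reaching $1$ is then $\frac23\sqrt{2F}$. Thus $W_0(1)=\frac43$ and $W_a(1)\le\frac23\sqrt6<2$.

For $z\in(0,1]$, truncation shows that a minimizer $x$ for $W_a(z)$ satisfies $x\le z$. Using $x/z$ as a competitor for $W_a(1)$, we get $W_a(z)\ge z^2W_a(1)$. With $\Theta(a)=W_a(1)-\frac43$, this gives
\begin{equation}\label{eq:chord}
W_a(z)+\tfrac23z-2z^2\ \ge\ z\,\Theta(a)+(2-W_a(1))\,z(1-z)\ \ge\ z\,\Theta(a),
\end{equation}
with equality throughout at $z=0$ and $z=1$.

Let $Z=\{a\in B_1:|\Theta(a)|\le c_1/4\}$, and let $a\in Z$. The coupling term in $l_T$ equals $c_1z/4$ if $\bar x=0$, and $-c_1z/4$ if $\bar x=1$. By \eqref{eq:chord}, for $j\in\{0,1\}$ it is optimal to end at $j$ when the terminal mean is $j$.

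Take any equilibrium for $a$, and replace the second half of each of its paths by a fixed minimizer for $W_a(j)$. The new paths are optimal against the Dirac mass at the constant path $j$, so they lie in $\Gamma$ by Theorem \ref{thm:GM}. Their law also has terminal mean $j$. It is therefore an equilibrium, with $\sigma_T=\delta_j$.

\textit{Step 3 (the measure of $Z$).} The function $\Theta$ does not depend on $c_1$, is $3$-Lipschitz, and vanishes at $0$. It is strictly decreasing in $a^1$, because $\psi_1>0$ on $(0,6]$. So it has opposite signs at the two ends of the segment $[-\frac12,\frac12]\times\{a'\}$, for all $a'$ in a fixed small neighbourhood of $0\in\R^{n-1}$. Each such segment contains a zero of $\Theta$, and hence a subinterval of length $c_1/12$ that lies in $Z$. Fubini's theorem gives $|Z|\ge\gamma_nc_1$.
\end{proof}

\subsection{A repelling boundary: no perturbation is needed}

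We now take $a=0$, and write $E=E^0$ and ``$\eta$-optimal''. We call the boundary \emph{repelling} if there is $\alpha_0>0$ such that
\begin{equation}\label{eq:repel}
D^2b(x)v\cdot v+Db(x)\cdot(D^2_{vv}l)^{-1}\big(D_xl-\partial_tD_vl-(D_xD_vl)v\big)\ge\alpha_0
\end{equation}
for all $t$ and $\nu$, all $x\in\partial\Omega$, and all $v$ with $Db(x)\cdot v=0$ and $|v|\le K_1$. For $l=\frac12|v|^2+F(t,x,\nu)$, this holds if $\Omega$ is convex and $D_xF\cdot Db\ge\alpha_0$ on $\partial\Omega$, that is, if the cost increases towards the boundary.

\begin{lemma}\label{lem:nocontact}
Assume \eqref{eq:repel} and $cc_1(K_1+K_2)<\alpha_0$. Then no $\eta$-optimal path meets $\partial\Omega$ at a time $t_0\in(0,T)$.
\end{lemma}

\begin{proof}
Suppose that $x(t_0)\in\partial\Omega$. Then $v=\dot x(t_0)$ is orthogonal to $\nn=Db(x(t_0))$. Let $t=t_0+s$ with $s\downarrow0$, and evaluate the derivatives of $l$ at $(t_0,x(t_0),v,\nu^\eta_{t_0})$. Expanding $p(t)-p(t_0)$ by the definition of $p$ and by its equation, we get
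\[
s\,\partial_tD_vl+s(D_xD_vl)v+D^2_{vv}l\,(\dot x(t)-v)+R(t)=s\,D_xl+\nn\int_{t_0}^t\lambda+o(s).
\]
The term $R(t)$ accounts for the change of measure, and $|R(t)|\le c_1(K_1+K_2)s$. Since $\lambda\ge0$ and $D^2_{vv}l$ is positive definite,
\[
\frac d{dt}b(x(t))=s\,D^2b(x(t_0))v\cdot v+\nn\cdot(\dot x(t)-v)+o(s)\ge\big(\alpha_0-cc_1(K_1+K_2)\big)s+o(s).
\]
So the path leaves $\bar\Omega$, a contradiction.
\end{proof}

Players may still reach the boundary at time $T$. In the next proof the initial position takes over the role that the force had in Proposition \ref{prop:response}. Since the initial position is averaged against $m_0$, no exceptional set appears.

\begin{thm}\label{thm:repel}
Assume (H1)--(H6), \eqref{eq:repel}, $c_1\le\bar c$ and $cc_1(K_1+K_2)<\alpha_0$. Suppose that $m_0$ has a density bounded by $m_*$ and is supported in $\{b\le-\varrho\}$, where $\varrho>0$. Then $E$ is single-valued and
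\[
\dd(E(\eta_1),E(\eta_2))\le C_\varrho\,m_*c_1\,\dd(\eta_1,\eta_2)\qquad\text{for all }\eta_1,\eta_2\in\PP,
\]
where $C_\varrho$ depends only on $\varrho$ and on structural constants. In particular, if $C_\varrho m_*c_1<1$, the equilibrium and the mild solution are unique.
\end{thm}

\begin{proof}
Constants in this proof may depend on $\varrho$. By Lemma \ref{lem:nocontact}, the multipliers $\lambda$ vanish a.e. Put $\delta=c_1\dd(\eta_1,\eta_2)$, and let $u(x_0)$ be the minimum of $J[\,\cdot\,;\eta_1]$ over the paths that start at $x_0$.

\textit{Step 1 (moving the initial point).} Let $U=\{b<-\varrho/2\}$ and $\zeta(t)=(1-t/\tau)_+$, where $\tau=\min\{T,\varrho/(4K_1)\}$. Let $x$ be $\eta_i$-optimal, with momentum $p$ and with $x(0)\in U$. For $|h|\le\varrho/4$, the path $x+\zeta h$ stays in $\bar\Omega$. By the equation for $p$, the first variation of $J[\,\cdot\,;\eta_i]$ in the direction $\zeta h$ is $-p(0)\cdot h$. Hence, by (H2), (H5) and (H6),
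\begin{equation}\label{eq:shift}
u(x(0)+h)\le J[x;\eta_1]-p(0)\cdot h+C'|h|\big(|h|+c_1\dd(\eta_1,\eta_i)\big).
\end{equation}

Taking $i=1$ shows that $\phi(x_0)=C'|x_0|^2-u(x_0)$ is convex on every ball of radius $\varrho/8$ contained in $U$. It also shows that $2C'x_0+p(0)$ is a subgradient at $x_0$, for every $\eta_1$-optimal path from $x_0$. These subgradients are bounded, so
\begin{equation}\label{eq:lapmass}
\Delta\phi(\{b\le-3\varrho/4\})\le C .
\end{equation}

\textit{Step 2 (one player).} Let $x_i$ be $\eta_i$-optimal, with $x_1(0)=x_2(0)=x_0\in\operatorname{spt}m_0$. Write $p_2(0)-p_1(0)=Re$, with $R\ge0$ and $|e|=1$. The first two lines of \eqref{eq:diff} and Gronwall's lemma give $\|x_1-x_2\|\le C(R+\delta)$. By the optimality of $x_2$ and \eqref{eq:G}, there is $C_2\ge1$ such that
\[
J[x_2;\eta_1]-u(x_0)\le G(x_2)-G(x_1)\le C_2\delta(R+\delta).
\]

Suppose that $r>0$ satisfies $2C_2\delta\le r\le\varrho/30$. Let $x_3$ be an $\eta_1$-optimal path from $x_0+re$. Apply \eqref{eq:shift} to $x_2$ with $h=re$, and to $x_3$ with $h=-re$:
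\[
u(x_0+re)\le u(x_0)+\tfrac12rR-r\,p_2(0)\cdot e+Cr^2,\qquad u(x_0)\le u(x_0+re)+r\,p_3(0)\cdot e+Cr^2 .
\]
Adding these gives $(p_2(0)-p_3(0))\cdot e\le\frac12R+Cr$, and hence $R\le2|p_3(0)-p_1(0)|+Cr$. By Step 1 and Lemma \ref{lem:convex},
\begin{equation}\label{eq:oneplayer}
\|x_1-x_2\|\le Cr+Cr^{1-d}\Delta\phi(B_{3r}(x_0)).
\end{equation}

\textit{Step 3 (averaging).} Let $\hat\eta_i\in E(\eta_i)$, coupled so that the initial points agree. By Fubini's theorem and \eqref{eq:lapmass},
\[
\int\Delta\phi(B_{3r}(x_0))\,m_0(dx_0)\le Cm_*r^d .
\]
Since $m_*\ge1/|\Omega|$, integrating \eqref{eq:oneplayer} gives $\dd(\hat\eta_1,\hat\eta_2)\le Cm_*r$.

If $\delta=0$, letting $r\to0$ shows that $E$ is single-valued. If $0<2C_2\delta\le\varrho/30$, take $r=2C_2\delta$. For larger $\delta$, the estimate follows from $\operatorname{diam}\PP\le C$.
\end{proof}

\begin{remark}
In \eqref{eq:example}, replace the running potential $2x$ by $(x-\frac12)^2$ and keep the terminal cost. The boundary becomes repelling. For a bounded initial density with compact support in $(0,1)$, the equilibrium is then unique for small $c_1$, whereas the original game has several for every small $c_1>0$. We do not know whether the support condition in Theorem \ref{thm:repel} can be removed.
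\end{remark}

\begin{thebibliography}{HMC06}
\small

\bibitem[AF84]{AF84} E. Acerbi and N. Fusco, Semicontinuity problems in the calculus of variations, \emph{Arch. Rational Mech. Anal.} 86 (1984).

\bibitem[BF19]{BF19} M. Bardi and M. Fischer, On non-uniqueness and uniqueness of solutions in finite-horizon mean field games, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019).

\bibitem[BH08]{BH08} J. F. Bonnans and A. Hermant, Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods, \emph{ESAIM Control Optim. Calc. Var.} 14 (2008).

\bibitem[BN22]{BN} A. Bressan and K. T. Nguyen, Generic properties of first order mean field games, arXiv:2210.14643.

\bibitem[CC18]{CC18} P. Cannarsa and R. Capuani, Existence and uniqueness for mean field games with state constraints, arXiv:1711.01063.

\bibitem[CCC18]{CCC18} P. Cannarsa, R. Capuani and P. Cardaliaguet, $C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games, arXiv:1806.08966.

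\bibitem[CL18]{CL18} P. Cardaliaguet and C.-A. Lehalle, Mean field game of controls and an application to trade crowding, \emph{Math. Financ. Econ.} 12 (2018).

\bibitem[CDM24]{CDM} G. Carlier, A. Delalande and Q. M\'erigot, Quantitative stability of the pushforward operation by an optimal transport map, arXiv:2401.01088.

\bibitem[Del19]{Del19} F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 7 (2019).

\bibitem[DH98]{DH98} A. L. Dontchev and W. W. Hager, Lipschitzian stability for state constrained nonlinear optimal control, \emph{SIAM J. Control Optim.} 36 (1998).

\bibitem[FP67]{FP67} C. Foias and G. Prodi, Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2, \emph{Rend. Sem. Mat. Univ. Padova} 39 (1967).

\bibitem[GV16]{GV16} D. A. Gomes and V. K. Voskanyan, Extended deterministic mean-field games, \emph{SIAM J. Control Optim.} 54 (2016).

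\bibitem[GM21]{GM} J. Graber and S. Mayorga, A note on deterministic mean field games of controls with state constraints: existence of mild solutions, arXiv:2109.11655. Statement numbers refer to the version dated November 2026.

\bibitem[GMe22]{GMe} P. J. Graber and A. R. M\'esz\'aros, On monotonicity conditions for mean field games, arXiv:2210.02281.

\bibitem[HMC06]{HMC06} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem[JM26]{JM} J. Jackson and A. R. M\'esz\'aros, Unconditional well-posedness of the master equation for monotone mean field games of controls, arXiv:2601.22845.

\bibitem[JLS86]{JLS86} W. B. Johnson, J. Lindenstrauss and G. Schechtman, Extensions of Lipschitz maps into Banach spaces, \emph{Israel J. Math.} 54 (1986).

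\bibitem[LL07]{LL07} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).

\bibitem[Ma96]{Man96} R. Ma\~n\'e, Generic properties and problems of minimizing measures of Lagrangian systems, \emph{Nonlinearity} 9 (1996).

\bibitem[Ste70]{Ste70} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\end{thebibliography}

\end{document}
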